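# Data-Driven Moving Horizon Estimation for Linear Discrete-Time Systems: Stability for Every Horizon and the Optimal Small-Noise Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the state of an unknown detectable linear system from one noisy input/state/output experiment whose true input/state matrix has full row rank. A data-driven moving horizon estimation (MHE) scheme with convex state constraints is shown to be practically robustly exponentially stable for every horizon and every known offline noise bound, with process noise in both phases. Along bounded trajectories, the offset in the error bound is linear in the offline noise. The previous guarantee required a long horizon, excluded process noise, and gave a square-root offset. We then determine the best coefficient of the linear offset for small noise, locally uniformly in the system and the experiment, and for compact operating regions inside the constraints. No estimator can go below this coefficient, and a refinement of the MHE scheme comes arbitrarily close to it.

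## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs a state by fitting a constrained trajectory to recent measurements [2]. When no model is available, Willems' fundamental lemma [3] allows recorded trajectories to take its place. The estimate is then affected by the online disturbances and also by the noise in the recorded data.

Wolff, Lopez, and Müller [1, Thm. 2] proved that such a scheme is practically robustly exponentially stable (pRES). Its error is bounded by a decaying term, a discounted sum of the online noise, and an offset $\gamma(\bar\varepsilon)$, where $\bar\varepsilon$ bounds the offline noise. Their theorem requires controllability, a sufficiently long horizon $L$, excitation of order $L+n+1$, bounded trajectories, and weights chosen from detectability constants of the unknown system. It excludes process noise, and its proof gives an offset of order $\sqrt{\bar\varepsilon}$.

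Later work has extended the setting. Yao et al. [4] prove a local error bound under online outliers, retaining controllability, the excitation order, and a horizon condition. Duan et al. [5] allow random process noise and sparse state samples, and bound the expected error for observable systems and sufficiently long data. Huang et al. [6] treat nonlinear systems under an assumed contraction condition. Estimators designed for all systems consistent with the data appear in [7], [8]. To our knowledge, the smallest achievable offset has not been determined.

We work with bounded offline noise, as in [1], and make three contributions.

1. Theorem 1 gives a new scheme that is pRES with a linear offset for every $L\ge1$ and every known noise bound. It allows process noise, which was left open in [1]. It assumes detectability and a rank condition on the true data, and the design uses no detectability constants.
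2. Theorem 2 identifies a constant $\kappa$ as the infimum of all achievable offset coefficients. This result concerns small noise, bounds that hold uniformly near a given system and experiment, and compact operating regions inside the constraints. The lower bound applies to all estimators.
3. Proposition 1 shows that the scheme of [1] itself has a linear offset for long horizons and small noise, under the assumptions made there.

Several ingredients are known. Riccati arrival costs are standard in model-based MHE [2], where an auxiliary observer can also give stability for every horizon [9]. Segmenting a data-driven trajectory is due to [10]. Quadratic regularization is used in [1] and, with the squared noise level as weight, in [4]. Costs based on the data covariance are studied in [11]. Chebyshev centers and the radius of information come from optimal recovery and set-membership estimation [12], [13]. Linearization about an auxiliary estimate is used in [14].

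Section II describes the setting. Sections III and IV state the results, Section V works out an example, and Section VI concludes. The proofs are in the Appendix.

## II. PRELIMINARIES & SETUP

We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_\infty$ for the maximum norm, and $|x|_P^2=x^\top Px$. A tuple $(a,b)$ is a stacked vector. The $i$th largest singular value is $\sigma_i(\cdot)$, taken as zero if it does not exist, and $\dagger$ denotes the pseudoinverse. A nonempty bounded set $S$ has radius $\operatorname{rad}S=\min_c\sup_{s\in S}|s-c|$. The minimizer is its Chebyshev center, which lies in the closed convex hull of $S$.

In the online phase, the system is

$$
(x(t+1),\tilde y(t))=\Theta z(t)+d(t),\qquad \Theta=\begin{bmatrix}A&B\\C&D\end{bmatrix},\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\tilde y\in\mathbb R^p$, and $z=(x,u)$. The disturbance $d=(w,v)$ consists of process and measurement noise. The matrix $\Theta$ is unknown. The online states lie in a known closed convex set $\mathbb X$, and $\hat x_0$ is an arbitrary initial guess.

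In the offline phase, the system makes $N$ transitions with known input $u^d$, state $x^d$, and process noise $w^d$. We record

$$
\tilde x^d=x^d+\varepsilon_x,\qquad \tilde y^d=Cx^d+Du^d+\varepsilon_y.\tag{2}
$$

The vector $\xi$ of all samples of $\varepsilon_x,\varepsilon_y,w^d$ satisfies $|\xi|_\infty\le\bar\varepsilon$. It belongs to a known space $\Xi$, which is either the whole space or, as in [1], the subspace $w^d=0$.

Let $Z$, $Y$, and $Z^\circ$ have the columns

$$
(\tilde x^d(k),u^d(k)),\qquad(\tilde x^d(k+1),\tilde y^d(k)),\qquad(x^d(k),u^d(k)),
$$

respectively, for $0\le k<N$. Define

$$
H=\begin{bmatrix}Z\\Y\end{bmatrix},\qquad H^\circ=\begin{bmatrix}Z^\circ\\\Theta Z^\circ\end{bmatrix},\qquad E=H-H^\circ .
$$

The columns of $E$ are $(\varepsilon_x(k),0,\varepsilon_x(k+1)+w^d(k),\varepsilon_y(k))$. Hence $|E|\le\nu\bar\varepsilon$, where $\nu=\sqrt{N(5n+p)}$.

## III. PRACTICAL RES FOR EVERY HORIZON

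For $\delta\ge0$, we measure how well a single transition $s=(x,u,x^+,y)$ agrees with the data by

$$
\varphi(s)=\min_\alpha\ |s-H\alpha|^2+\delta^2|\alpha|^2 .\tag{3}
$$

This is a quadratic form with $0\le\varphi(s)\le|s|^2$. Put $\psi(e,e^+)=\varphi(e,0,e^+,0)$. Starting from any $P(0)=P\succ0$, define prior weights by the Riccati recursion

$$
|e^+|^2_{P(t+1)}=\min_e\ |e|^2_{P(t)}+\psi(e,e^+).\tag{4}
$$

Set $\hat x(0)=\hat x_0$. At time $t\ge1$, with $t_0=\max\{0,t-L\}$, solve

$$
\min_{\bar x(t_0),\dots,\bar x(t)\in\mathbb X}\ |\bar x(t_0)-\hat x(t_0)|^2_{P(t_0)}+\sum_{k=t_0}^{t-1}\varphi\big(\bar x(k),u(k),\bar x(k+1),\tilde y(k)\big).\tag{5}
$$

The estimate $\hat x(t)$ is the last state of the minimizer. The scheme uses the same prior estimate as [1] and identifies no model. The size of (5) does not depend on $N$.

We need two assumptions.

**Assumption 1.** The matrix $Z^\circ$ has full row rank. We write $\underline\sigma=\sigma_{n+m}(Z^\circ)$.

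**Assumption 2.** The pair $(A,C)$ is detectable.

By [3], the controllability and excitation assumptions of [1] imply Assumption 1. The latter can already hold with $N=n+m$, whatever the horizon.

The next definition is that of [1], with process noise added.

**Definition 1.** An estimator is pRES on a compact set of states and inputs if there are $c_1,c_2>0$, $\lambda\in(0,1)$, and a function $\gamma$ of class $\mathcal K$ such that all trajectories in that set satisfy

$$
|x(t)-\hat x(t)|\le c_1\lambda^t|x(0)-\hat x_0|+c_2\sum_{\tau=1}^t\lambda^\tau|d(t-\tau)|+\gamma(\bar\varepsilon).
$$

**Theorem 1 (pRES for every horizon).** Let Assumption 2 hold. There are constants $\Gamma,\vartheta>0$, depending only on $\Theta$ and $P$, with the following property. Let $L\ge1$, let the experiment satisfy Assumption 1, and suppose that

- (i) $\delta\ge|E|$, or
- (ii) $\delta\ge\sigma_{n+m+1}(H)$ and $|E|\le\vartheta\underline\sigma$.

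Then (5) has a unique solution. With $\lambda=(1+1/(3\Gamma^2))^{-1/(2L)}$, every trajectory of (1) in $\mathbb X$ satisfies, for all $t\ge0$,

$$
|x(t)-\hat x(t)|\le\Gamma\lambda^t|x(0)-\hat x_0|_P+\sqrt2\,\Gamma\sum_{\tau=1}^t\lambda^\tau\Big(|d(t-\tau)|+\frac{\delta+|E|}{\underline\sigma}\,|z(t-\tau)|\Big).\tag{6}
$$

The same $\Gamma$ and $\vartheta$ are valid for all systems in a neighborhood of $\Theta$.

Appendix A gives the proof. Its main point is that $\varphi$ controls the distance of a transition from the true dynamics, however noisy the data are. The weights $P(t)$ therefore inherit a positive lower bound from the detectability of the true system.

The choice $\delta=\nu\bar\varepsilon$ always satisfies (i). For $|z|\le z_{\max}$, it gives pRES with

$$
\gamma(\bar\varepsilon)=\frac{2\sqrt2\,\Gamma\lambda\,\nu z_{\max}}{(1-\lambda)\underline\sigma}\,\bar\varepsilon .
$$

The constants $\Gamma$ and $\lambda$ depend on neither the data nor the noise level. Bounded trajectories are needed only to turn the last term of (6) into a constant.

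**Remark 1 (unknown noise level).** Since $H^\circ$ has rank $n+m$, we have $\sigma_{n+m+1}(H)\le|E|$. If $|E|\le\vartheta\underline\sigma$, the choice $\delta=\sigma_{n+m+1}(H)$ therefore gives (6) with $\delta+|E|\le2|E|$. The bound then involves the actual noise, and $\bar\varepsilon$ need not be known. Dependence on the a priori bound was noted as a drawback in [1].

**Remark 2 (the assumptions).** Let $\mathbb X=\mathbb R^n$ and $\bar\varepsilon=0$. Suppose that an exponential bound without offset is required for all trajectories of all systems that explain the data. Then neither assumption can be dropped.

- If $q^\top Z^\circ=0$ with $q\neq0$, add a small multiple of $q^\top$ to a row of $[A\ B]$. This preserves detectability, the data, and $\tilde y(0)$, but changes the state $x(1)$ reached from $z(0)=q$.
- Without detectability, there are two trajectories with equal inputs and outputs whose difference does not decay.

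Convexity of $\mathbb X$ is inessential for (6). For a closed nonconvex set, run (5) on its closed convex hull and report a nearest point of the set. This at most doubles the error.

For the original scheme, the square root turns out to come from the proof.

**Proposition 1.** Let $w=0$ and $w^d=0$, and consider the scheme of [1] under the assumptions of [1, Thm. 2]. For every sufficiently large $L$ and every experiment admissible for that $L$, there is $\varepsilon_0>0$ such that the scheme is pRES with a linear $\gamma$ for $\bar\varepsilon\le\varepsilon_0$.

Appendix C restates the scheme and proves this.

## IV. THE OPTIMAL OFFSET FOR SMALL NOISE

We now ask for the best coefficient of $\bar\varepsilon$.

### A. Problem Formulation

The data satisfy $Y-\Theta Z=G_\Theta\xi$, where the $k$th column of $G_\Theta\xi$ is

$$
\big(w^d(k)+\varepsilon_x(k+1)-A\varepsilon_x(k),\ \varepsilon_y(k)-C\varepsilon_x(k)\big).
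$$

The linear map $G_\Theta$ is onto, even when restricted to $w^d=0$. Hence

$$
\|R\|_\Theta=\min\{|\xi|_\infty:\ \xi\in\Xi,\ G_\Theta\xi=R\}
$$

is a norm. A system $\Theta'$ explains the data with noise level $\bar\varepsilon$ exactly when $\|Y-\Theta'Z\|_{\Theta'}\le\bar\varepsilon$.

If $G_\Theta\xi=R$, then $G_{\Theta'}$ maps $\xi+G_{\Theta'}^\dagger(G_\Theta-G_{\Theta'})\xi$ to $R$. Thus, uniformly for $\Theta,\Theta'$ in a bounded set,

$$
\|R\|_{\Theta'}\le\big(1+O(|\Theta-\Theta'|)\big)\|R\|_\Theta.\tag{7}
$$

For the rest of this section, fix:

- a detectable reference system $\Theta_*$;
- a noise-free experiment on it whose input/state matrix $Z_*$ has full row rank;
- a nonempty compact operating region $\mathcal Z\subset(\operatorname{int}\mathbb X)\times\mathbb R^m$;
- a compact convex set $\mathbb D\subset\mathbb R^{n+p}$ containing $0$.

The set $\bar\varepsilon\mathbb D$ describes online noise that is to be covered by the offset.

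An *estimator* is any map from $\bar\varepsilon$, $Z$, $Y$, $\hat x_0$, and the online inputs and outputs before time $t$ to an estimate $\check x(t)$. It may depend on all the objects just fixed.

An *$r$-scenario* consists of a level $\bar\varepsilon\in(0,r]$, a system with $|\Theta-\Theta_*|\le r$, an experiment on it with $|\xi|_\infty\le\bar\varepsilon$ and $|Z^\circ-Z_*|\le r$, a guess $\hat x_0$, and a trajectory of (1) on an interval $[0,t]$. This trajectory must satisfy $x(k)\in\mathbb X$ and $\operatorname{dist}(z(k),\mathcal Z)\le r$ for $0\le k\le t$.

**Definition 2.** An estimator has *slope* $a$ if there are $r,c>0$ and $\lambda\in(0,1)$ such that, in every $r$-scenario,

$$
\begin{aligned}
|x(t)-\check x(t)|&\le c\,b(t)+a\bar\varepsilon,\\
b(t)&=\lambda^t|x(0)-\hat x_0|+\sum_{\tau=1}^t\lambda^\tau\operatorname{dist}\big(d(t-\tau),\bar\varepsilon\mathbb D\big).
\end{aligned}\tag{8}
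$$

For $\mathbb D=\{0\}$, this is pRES with $\gamma(\bar\varepsilon)=a\bar\varepsilon$, uniformly near the reference. As in local minimax theory, uniformity prevents an estimator from simply assuming that $\Theta=\Theta_*$. For general $\mathbb D$, the quantity $a\bar\varepsilon$ bounds the asymptotic error whenever the online noise stays in $\bar\varepsilon\mathbb D$.

The optimal slope is determined by a linear problem. A *history* $\omega$ consists of:

- a length $T\in\{1,2,\dots,\infty\}$;
- a noise-free trajectory $z(k)\in\mathcal Z$ of $\Theta_*$ for $-T\le k\le0$;
- a sequence $d_0(k)\in\mathbb D$ for $-T\le k<0$;
- a matrix $R$ with $\|R\|_{\Theta_*}\le1$.

Consider matrices $\Delta$ and bounded sequences $e$, with $e(-T)=0$ if $T<\infty$, such that

$$
\|R-\Delta Z_*\|_{\Theta_*}\le1,\tag{9a}
$$

$$
d_0(k)+\big(e(k+1)-A_*e(k),\,-C_*e(k)\big)-\Delta z(k)\in\mathbb D\quad(-T\le k<0).\tag{9b}
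$$

Let $\mathcal E(\omega)$ be the set of the resulting values $e(0)$. It contains $0$. Define

$$
\kappa=\sup_\omega\ \operatorname{rad}\mathcal E(\omega).\tag{10}
$$

Condition (9a) says that the model change $\bar\varepsilon\Delta$ is invisible in the offline data to first order. Condition (9b) says the same for the online data, together with the state change $\bar\varepsilon e$.

### B. Refinement of the MHE Scheme

Run (5) with $\delta=\nu\bar\varepsilon$. Put $\hat\Theta=YZ^\dagger$ and $\hat z=(\hat x,u)$. Fix an integer $M\ge1$. For $t\ge1$, let $t_1=\max\{0,t-M\}$.

Let $\mathcal S(t)$ be the set of final states $\bar x(t)$ over all $\bar\Theta$ and $\bar x(t_1),\dots,\bar x(t)\in\mathbb X$ satisfying the following conditions, where $\bar z=(\bar x,u)$:

$$
\|Y-\bar\Theta Z\|_{\hat\Theta}\le(1+1/M)\bar\varepsilon,\tag{11a}
$$

$$
\operatorname{dist}\Big((\bar x(k+1),\tilde y(k))-\bar\Theta\hat z(k)-\hat\Theta(\bar z(k)-\hat z(k)),\ \bar\varepsilon\mathbb D\Big)\le\bar\varepsilon/M\quad(t_1\le k<t),\tag{11b}
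$$

$$
|\bar x(k)-\hat x(k)|\le M\bar\varepsilon\quad(t_1\le k\le t),\qquad |\bar x(0)-\hat x_0|\le\bar\varepsilon/M\ \text{ if }t_1=0.\tag{11c}
$$

These constraints are convex. The refined estimate $\check x(t)$ is the Chebyshev center of $\mathcal S(t)$. If this set is empty or $t=0$, put $\check x(t)=\hat x(t)$. The refined estimate is not fed back into (5), and it does not use $\Theta_*$, $Z_*$, or $\mathcal Z$.

By (11c),

$$
|\check x(t)-\hat x(t)|\le M\bar\varepsilon.\tag{12}
$$

The refinement therefore retains (6) at every noise level, with $M\bar\varepsilon$ added.

**Theorem 2 (optimal offset).** In the setting of Section IV-A, $\kappa$ is finite and the following hold.

- (a) No estimator has a slope smaller than $\kappa$. If $\mathbb D\subset\{0\}\times\mathbb R^p$, this remains true when (8) is required only for $w=0$.
- (b) For every $a>\kappa$, $L\ge1$, and $P\succ0$, there is $M_0$ such that the refined estimator has slope $a$ for all $M\ge M_0$.

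Appendix B gives the proof. With $\mathbb D=\{0\}$ and $w^d=0$, the theorem gives the optimal first-order offset for the noise model of [1].

**Remark 3 (the linear rate is sharp).** Take a history with $R=0$ and $d_0=0$ whose trajectory has infinite past or starts at $x=0$. Rescaling the state corresponds to

$$
\Delta=s\begin{bmatrix}0&B_*\\-C_*&0\end{bmatrix},\qquad e=sx.
$$

This pair satisfies (9b), and $\Delta Z_*=G_{\Theta_*}\xi$ for $\varepsilon_x=sx^d$, $\varepsilon_y=0$, $w^d=0$. Hence

$$
\kappa\ge|x(0)|\big/\max_k|x^d(k)|_\infty .
$$

So if such a history has $x(0)\ne0$, longer experiments of the same amplitude cannot remove the offset.

**Remark 4 (cost of the refinement).** The constants $r$ and $c$ in part (b) depend on $M$. We do not bound $M_0$ or claim that the infimum $\kappa$ is attained. Unlike (5), the refinement uses a least-squares model, as a linearization point.

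Euclidean Chebyshev centers can be expensive to compute. Any point of $\mathcal S(t)$ gives slope $2a$ and requires one convex feasibility problem. If errors and radii are measured in the maximum norm, the proof is unchanged. The midpoint of the bounding box of $\mathcal S(t)$ is then a center and is found from $2n$ convex programs.

## V. APPLICATION TO A DELAY SYSTEM

Consider $x(t+1)=u(t)$, $y(t)=x(t)$, with $\mathbb X=\mathbb R$, $\mathcal Z=[-1,1]^2$, $\mathbb D=\{0\}$, and $w^d=0$. Fix an integer $\ell\ge1$. The experiment starts at $x^d(0)=0$. Its input is $1,0$, followed by $\ell^2$ copies of $1/\ell,0$.

### A. Optimal Slope

The first two columns of $Z_*$ are $(0,1)$ and $(1,0)$. Since $A_*=0$, condition (9a) confines each entry $\Delta_A,\Delta_B$ of the first row of $\Delta$ to an interval of length $2$. By (9b), $e(0)=\Delta_Ax(-1)+\Delta_Bu(-1)$, so $\kappa\le2$.

Conversely, take $T=1$, $z(-1)=(1,1)$, and $R=0$. Let $\Delta$ have first row $\pm[1\ \ 1]$ and second row zero. Then (9a) holds with $\varepsilon_x(0)=0$, $\varepsilon_x(k+1)=\pm(x^d(k)+u^d(k))$, and $\varepsilon_y=\varepsilon_x$. Condition (9b) holds with $e(0)=\pm2$. Thus $\kappa=2$ for every $\ell$.

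### B. Least-Squares Identification

Let $\varepsilon_x(k)=\varepsilon_y(k)=\bar\varepsilon$ for odd $k$, and let both vanish for even $k$. The least-squares model is

$$
\hat A=0,\qquad\hat B=1+\tfrac{\ell+1}{2}\bar\varepsilon,\qquad\hat C=1,\qquad\hat D=0.
$$

Consider any estimator that is exact on noise-free trajectories of this model started at $\hat x_0$. Every robustly exponentially stable model-based MHE for this model is of this kind. For $x(0)=\hat x_0=0$, $u(0)=1$, and $d=0$, it returns $\hat B$, whereas $x(1)=1$. Its slope is therefore at least $(\ell+1)/2$.

The refined estimator comes arbitrarily close to slope $2$, so the ratio is unbounded in $\ell$. For the related worst-case behavior of least squares in identification, see [15].

## VI. CONCLUSION

Under detectability and a rank condition on the data, data-driven MHE can be made pRES for every horizon, with process noise and an offset linear in the offline noise. For small noise and compact interior operating regions, the infimum of the locally uniform offset coefficients is the radius (10).

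Two questions remain. One is the optimal offset when the gain $c$ in (8) is prescribed. The other is how few offline state samples suffice for comparable deterministic guarantees.

## APPENDIX

### A. Proof of Theorem 1

**Part I: A Lower Bound on the Prior Weights**

Choose $K$ such that $A+KC$ is Schur stable. There are a norm $|\cdot|_K\ge|\cdot|$ and $\eta\in(0,1)$ such that

$$
|(A+KC)e|_K\le\eta|e|_K\tag{13}
$$

for all systems in a bounded neighborhood of $\Theta$. Put $F=[I\ \ K][-\Theta\ \ I]$. Then

$$
FH^\circ=0,\qquad F(e,0,e^+,0)=e^+-(A+KC)e.
$$

Choose $c_F\ge1$ with $|Fs|_K\le c_F|s|$ throughout the neighborhood, and set $\vartheta=(1-\eta)/(8c_F)$. We claim that, for all $s$,

$$
|Fs|_K\le c_F\sqrt{2\varphi(s)}+\tfrac{1-\eta}{4}|s|.\tag{14}
$$

Let $\alpha$ attain the minimum in (3). In case (i),

$$
|s-H^\circ\alpha|\le|s-H\alpha|+\delta|\alpha|\le\sqrt{2\varphi(s)},
$$

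which gives (14).

In case (ii), write $\alpha=\alpha_1+\alpha_2$, where $\alpha_1$ is the projection onto the first $n+m$ right singular vectors of $H$. Then $|H\alpha_2|\le\delta|\alpha|$. Moreover, $H\alpha=H(H^\top H+\delta^2I)^\dagger H^\top s$, so $|H\alpha_1|\le|H\alpha|\le|s|$. Since $\sigma_{n+m}(H)\ge\underline\sigma-|E|\ge\underline\sigma/2$, we get $|E\alpha_1|\le2\vartheta|s|$. The identity

$$
s-H^\circ\alpha_1=(s-H\alpha)+H\alpha_2+E\alpha_1
$$

now gives (14).

Apply (14) to $s=(e,0,e^+,0)$. Using (13) and $|s|\le|e|_K+|e^+|_K$, we obtain

$$
|e^+|_K\le\eta_1|e|_K+2c_F\sqrt{\psi(e,e^+)},\qquad \eta_1=\frac{1+3\eta}{3+\eta}<1.
$$

Choose $c_P$ with $|\cdot|_K\le c_P|\cdot|_P$, and let $\Gamma^2=c_P^2+4c_F^2/(1-\eta_1^2)$. Iteration and the Cauchy–Schwarz inequality show that every sequence satisfies

$$
|e(t)|^2\le\Gamma^2\Big(|e(0)|_P^2+\sum_{k<t}\psi(e(k),e(k+1))\Big).
$$

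By (4), the minimum of the bracket for fixed $e(t)$ is $|e(t)|^2_{P(t)}$. Therefore

$$
|e|\le\Gamma|e|_{P(t)}\qquad\text{for all }e\text{ and }t.\tag{15}
$$

Again by (4), the quadratic part of (5) dominates $|e(k)|^2_{P(k)}$ for every $k$ in the window. It is thus positive definite, and the minimizer $x^\star$ exists and is unique.

**Part II: Contraction over One Window**

Let $V(k)=|x(k)-\hat x(k)|^2_{P(k)}$, $s(k)=(z(k),x(k+1),\tilde y(k))$, and $e=x-x^\star$. Define

$$
q_0^2=|e(t_0)|^2_{P(t_0)},\qquad q_1^2=\sum_{k=t_0}^{t-1}\psi(e(k),e(k+1)),\qquad f^2=\sum_{k=t_0}^{t-1}\varphi(s(k)).
$$

Write the cost in (5) as $|\mathcal A\bar x-g|^2$. The true sequence is feasible and $\mathbb X$ is convex, so $\langle\mathcal Ax^\star-g,\mathcal Ae\rangle\ge0$. Equivalently, $|\mathcal Ae|^2\le\langle\mathcal Ax-g,\mathcal Ae\rangle$. Separating the prior from the stage costs gives

$$
q_0^2+q_1^2\le q_0\sqrt{V(t_0)}+q_1f.
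$$

Multiply by $2$, and use $2q_0\sqrt{V(t_0)}\le q_0^2+V(t_0)$ and $2q_1f\le q_1^2/2+2f^2$. This yields

$$
q_0^2+\tfrac32q_1^2\le V(t_0)+2f^2.\tag{16}
$$

Let $\theta=1/(3\Gamma^2)$. Replace the last element of the sequence $e$ by $(1+\theta)e(t)$. Since $\sqrt\varphi$ is a seminorm bounded by $|\cdot|$, the recursion (4) gives

$$
\begin{aligned}
(1+\theta)^2V(t)&\le q_0^2+q_1^2+2\theta q_1|e(t)|+\theta^2|e(t)|^2\\
&\le q_0^2+\tfrac32q_1^2+3\theta^2|e(t)|^2 .
\end{aligned}
$$

By (15), the last term is at most $\theta V(t)$. Together with (16), this proves

$$
(1+\theta)V(t)\le V(t_0)+2f^2.
$$

**Part III: Iteration**

Since $(1+\theta)^{-1}=\lambda^{2L}$ and $t-t_0\le L$, induction gives

$$
V(t)\le\lambda^{2t}V(0)+2\sum_{\tau=1}^t\lambda^{2\tau}\varphi(s(t-\tau)).
$$

For $\alpha=(Z^\circ)^\dagger z(k)$, we have $s(k)-H\alpha=(0,d(k))-E\alpha$. Hence

$$
\sqrt{\varphi(s(k))}\le|d(k)|+(\delta+|E|)|z(k)|/\underline\sigma.
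$$

Taking square roots in the bound for $V(t)$ and using (15) proves (6). ∎

### B. Proof of Theorem 2

We use $K$, $|\cdot|_K$, and $\eta$ from (13) for a neighborhood of $\Theta_*$.

**Part I: Finiteness**

Condition (9a) implies $\|\Delta Z_*\|_{\Theta_*}\le2$, which bounds $\Delta$. Multiplying (9b) by $[I\ \ K]$ then bounds $e(k+1)-(A_*+KC_*)e(k)$. Either $e(-T)=0$, or $T=\infty$ and $e$ is bounded. In both cases, (13) gives $|e(k)|\le c_e$ for a constant independent of $\omega$, $\Delta$, and $k$. Hence $\kappa\le c_e$.

**Part II: The Lower Bound**

Suppose that an estimator has slope $a$, with constants $r,c,\lambda$. Fix a history $\omega$. Put $T'=T$ if $T$ is finite, and otherwise let $T'$ be any positive integer. We shift time so that the online phase runs from $-T'$ to $0$. Below, $h\downarrow0$ with $T'$ fixed, and all $O$-terms are uniform over the solutions $(\Delta,e)$ of (9).

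We first construct a single set of observations. Choose $\xi_R$ with zero process noise and $G_{\Theta_*}\xi_R=R$. Add the measurement noise $h\xi_R$ to the reference experiment. The resulting data satisfy

$$
Z_h=Z_*+O(h),\qquad Y_h-\Theta_*Z_h=hR.
$$

Online, run $\Theta_*$ from $x(-T')$ with the inputs of $\omega$ and the disturbance $hd_0$. Call the states $x_h^0$ and the outputs $\tilde y_h$. Set $\hat x_0=x(-T')$.

Now let $(\Delta,e)$ solve (9), and put $\Theta_h=\Theta_*+h\Delta$. Since

$$
Y_h-\Theta_hZ_h=h(R-\Delta Z_*)+O(h^2),
$$

(7) and (9a) show that $\Theta_h$ explains the same data. It does so at a noise level $\bar\varepsilon_h=h+O(h^2)$ that can be chosen independently of $(\Delta,e)$. The corresponding true input/state matrix is $Z_*+O(h)$.

Denote the left-hand side of (9b) by $(w(k),v(k))\in\mathbb D$. Run $\Theta_h$ from $x(-T')+he(-T')$ with the same inputs and with process noise $hw$. Define its measurement noise $v_h$ so that its outputs equal $\tilde y_h$. Since $x_h^0=x+O(h)$, induction on $k$ using (9b) gives

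$$
x_h(k)=x_h^0(k)+he(k)+O(h^2),\qquad v_h(k)=hv(k)+O(h^2).
$$

The states of $\omega$ lie in the interior of $\mathbb X$, so this is an $r$-scenario for small $h$. At its final time,

$$
b\le h\lambda^{T'}|e(-T')|+O(h^2).
$$

The estimator receives the same information in all these scenarios and therefore returns the same point $\check x_h$. By (8),

$$
|x_h^0(0)+he(0)-\check x_h|\le h\big(a+c\lambda^{T'}|e(-T')|\big)+O(h^2).
$$

Divide by $h$, take the supremum over $(\Delta,e)$, and let $h\to0$. For finite $T$, this gives $\operatorname{rad}\mathcal E(\omega)\le a$. For $T=\infty$, it gives $\operatorname{rad}\mathcal E(\omega)\le a+cc_e\lambda^{T'}$, and we let $T'\to\infty$. Thus $a\ge\kappa$.

If $\mathbb D\subset\{0\}\times\mathbb R^p$, all the scenarios used have zero online process noise. This proves (a).

**Part III: Feasibility of the True Trajectory**

Use $\lambda$ from Theorem 1 in the definition of $b$. That theorem provides $r_0,c_0>0$ such that, in every $r_0$-scenario,

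$$
|x(k)-\hat x(k)|\le c_0(b(k)+\bar\varepsilon),\qquad0\le k\le t.\tag{17}
$$

Let $M\ge2c_0$ and $t\ge1$; the case $t=0$ is trivial. If $b(t)>\lambda^M\bar\varepsilon/(2M)$, then (12) and (17) give

$$
|x(t)-\check x(t)|\le\big(c_0+2M(c_0+M)\lambda^{-M}\big)b(t),
$$

which implies (8).

Call the scenario *quiet* if instead $b(t)\le\lambda^M\bar\varepsilon/(2M)$. In a quiet scenario, the definition of $b$ and (17) give

$$
b(k)\le\frac{\bar\varepsilon}{2M},\qquad \operatorname{dist}(d(k),\bar\varepsilon\mathbb D)\le\frac{\bar\varepsilon}{2M},\qquad|x(k)-\hat x(k)|\le2c_0\bar\varepsilon.\tag{18}
$$

The first and last bounds hold for $t_1\le k\le t$, and the middle one for $t_1\le k<t$. In particular, the true states satisfy (11c).

For small $r$, the matrix $Z$ has full row rank, and

$$
\Theta-\hat\Theta=-(G_\Theta\xi)Z^\dagger=O(\bar\varepsilon).
$$

By (7), $\|Y-\Theta Z\|_{\hat\Theta}\le\bar\varepsilon+O(\bar\varepsilon^2)$. For $(\bar\Theta,\bar x)=(\Theta,x)$, the residual in (11b) is

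$$
d(k)+(\Theta-\hat\Theta)(z(k)-\hat z(k))=d(k)+O(\bar\varepsilon^2).\tag{19}
$$

Hence there is $r_M\in(0,\min\{r_0,1/M\}]$ such that $(\Theta,x)$ satisfies (11) in every quiet $r_M$-scenario. In these scenarios, $|x(t)-\check x(t)|\le\operatorname{rad}\mathcal S(t)$.

**Part IV: The Radius of the Feasible Set**

It remains to show that, for all large $M$, every quiet $r_M$-scenario satisfies $\operatorname{rad}\mathcal S(t)\le a\bar\varepsilon$. Suppose that this fails along a sequence $M\to\infty$, and choose a failing scenario for each such $M$.

The closed balls of radius $a\bar\varepsilon$ centered at the points of $\mathcal S(t)$ have empty intersection. Helly's theorem states that a family of compact convex sets in $\mathbb R^n$ has a common point if every $n+1$ of them do. So there are $n+1$ points of $\mathcal S(t)$ forming a set of radius greater than $a\bar\varepsilon$. Let $(\bar\Theta^i,\bar x^i)$, $0\le i\le n$, be corresponding solutions of (11).

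Shift time so that the window is $[-T_M,0]$, where $T_M=t-t_1$. Set

$$
\Delta^i=\frac{\bar\Theta^i-\Theta}{\bar\varepsilon},\qquad e^i=\frac{\bar x^i-x}{\bar\varepsilon},\qquad R_M=\frac{Y-\Theta Z}{\bar\varepsilon}.
$$

Let $d_M(k)$ be the residual (19) divided by $\bar\varepsilon$. Then $\|R_M\|_\Theta\le1$ and $\operatorname{dist}(d_M(k),\mathbb D)\le1/M$. Conditions (11a) and (11b) become

$$
\|R_M-\Delta^iZ\|_{\hat\Theta}\le1+1/M,\tag{20a}
$$

$$
\operatorname{dist}\Big(d_M(k)+\big(e^i(k+1)-\hat Ae^i(k),-\hat Ce^i(k)\big)-\Delta^i\hat z(k),\ \mathbb D\Big)\le1/M.\tag{20b}
$$

As $M\to\infty$, we have $\Theta,\hat\Theta\to\Theta_*$ and $Z\to Z_*$. Thus (20a) bounds $\Delta^i$ uniformly for large $M$. Multiplying the vector in (20b) by $[I\ \ K]$ then bounds $e^i(k+1)-(\hat A+K\hat C)e^i(k)$ uniformly.

Both $\bar x^i$ and $x$ satisfy (11c). Hence $|e^i(-T_M)|\le2M$, and $|e^i(-T_M)|\le2/M$ if $T_M<M$. By (13), there is a constant $c'$ independent of $M$ with

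$$
|e^i(k)|\le c'(1+M\eta^{M+k}),\qquad-T_M\le k\le0.\tag{21}
$$

Pass to a subsequence on which $T_M$ is either a constant $T$ or tends to $T=\infty$. By a diagonal argument, we may also assume that $R_M$, $\Delta^i$, and, for each fixed $k$, $z(k)$, $d_M(k)$, and $e^i(k)$ converge.

By (18), $d(k)\to0$ and $\hat z(k)-z(k)\to0$. The limit of $z$ is therefore a noise-free trajectory of $\Theta_*$ in $\mathcal Z$. Together with the limits of $d_M$ and $R_M$, it forms a history $\omega$.

By (21), the limit sequences $e^i$ are bounded by $c'$. If $T$ is finite, then $T_M<M$ eventually, so they vanish at $-T$. By (7) and (20), they satisfy (9). Thus $\mathcal E(\omega)$ contains the limits of $e^0(0),\dots,e^n(0)$. The radius of $n+1$ points depends continuously on the points, so

$$
\operatorname{rad}\mathcal E(\omega)\ge a>\kappa.
$$

This contradicts (10) and proves (b). ∎

### C. Proof of Proposition 1

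Let $T=\min\{t,L\}$ and $t_0=t-T$, and let $H_T(\cdot)$ denote a Hankel matrix of depth $T$. The scheme of [1] minimizes $J+\mu|\alpha|^2$, where

$$
J=\rho^T|\bar x(t_0)-\hat x(t_0)|_P^2+\sum_{\tau=1}^T\rho^\tau|\sigma^y(t-\tau)|_W^2+c_\sigma|\sigma^x|^2,
$$

subject to $\bar x(k)\in\mathbb X$ and the window constraints

$$
H_T(u^d)\alpha=u,\qquad H_T(\tilde y^d)\alpha=\tilde y-\sigma^y,\qquad H_{T+1}(\tilde x^d)\alpha=\bar x+\sigma^x.
$$

Here $P,W\succ0$, $c_\sigma,c_\alpha>0$, $\rho\in(0,1)$, and $c_\alpha\bar\varepsilon\le\mu\le2c_\alpha\bar\varepsilon$.

We use three consequences of the assumptions in [1]. First, $z$ is bounded. Second, the matrix $\Lambda$ obtained by stacking $H_T(u^d)$ and $[x^d(0)\ \cdots\ x^d(N-T)]$ has full row rank [3]. Third, for some constants $p_0,r_0$ and $\eta_0\le\rho$, every zero-input trajectory satisfies

$$
|e(t)|\le p_0\eta_0^T|e(t_0)|+r_0\sum_{\tau=1}^T\eta_0^\tau|Ce(t-\tau)|.\tag{22}
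$$

Let $\bar\varepsilon\le1$. Constants denoted by $c$ depend only on $p_0,r_0,\rho,P,W,c_\sigma$. Constants denoted by $c'$ may also depend on $L$, $c_\alpha$, the noise-free data, and the bound on $z$. Put

$$
\pi=|x(t_0)-\hat x(t_0)|,\qquad \chi=\sum_{k=t_0}^{t-1}|v(k)|.
$$

The vector $\alpha^\circ=\Lambda^\dagger(u,x(t_0))$ satisfies $|\alpha^\circ|\le c'$. It is feasible together with $\bar x=x$ and slacks $\sigma^x=O(\bar\varepsilon)$, $\sigma^y=v+O(\bar\varepsilon)$. Its value $J^\circ$ of $J$ obeys

$$
\sqrt{J^\circ}\le c\rho^{T/2}\pi+c'(\chi+\bar\varepsilon).
$$

Consider a minimizer, with coefficient vector $\alpha^\circ+\beta$, states $x^\star$, and value $J^\star$ of $J$. The noise-free Hankel matrices map $\beta$ to a zero-input trajectory $e$, and $\Lambda\beta=(0,e(t_0))$. Since $\alpha^\circ$ lies in the row space of $\Lambda$, we have $|\beta^\top\alpha^\circ|\le c'|e(t_0)|$. Optimality therefore gives

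$$
s^2:=J^\star+\mu|\beta|^2\le J^\circ+c'\bar\varepsilon|e(t_0)|.\tag{23}
$$

The noise in the Hankel matrices contributes at most $\zeta=c'(\bar\varepsilon+\sqrt{\bar\varepsilon}\,s)$ to the constraints. Consequently,

$$
\begin{aligned}
|e(k)-(x^\star(k)-x(k))|&\le cs+\zeta,\\
|Ce(t-\tau)|&\le|v(t-\tau)|+c\rho^{-\tau/2}s+\zeta,\\
|e(t_0)|&\le\pi+c\rho^{-T/2}s+\zeta.
\end{aligned}
$$

Inserting the last bound into (23) gives $s^2\le J^\circ+c'\bar\varepsilon(\pi+s+\bar\varepsilon)$. By Young's inequality,

$$
s\le c\rho^{T/2}\pi+c'(\chi+\bar\varepsilon).
$$

Now (22) and $\eta_0\le\rho$ yield

$$
|x(t)-\hat x(t)|\le(c+c'\sqrt{\bar\varepsilon})\rho^{T/2}\pi+c'(\chi+\bar\varepsilon).
$$

Choose $L$ with $2c\rho^{L/2}<1$, and then $\varepsilon_0\le1$ with $c'\sqrt{\varepsilon_0}\le c$. For $t\ge L$, the last inequality is a contraction over $L$ steps. For $t<L$, it bounds the initial transient. Iterating it gives Definition 1 with a linear $\gamma$. ∎
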